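\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Imag}{Im}

\title{Typical Real Polynomial Gram Matrices of Low Rank\\ Have Real Spectral Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real positive semidefinite $N\times N$ polynomial matrix of rank $d$ need not have a real
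spectral factor with $d$ rows. Tabaghi and Dokmani\'c represented such matrices by a
block-Toeplitz bilinear system, and conjectured that almost all of them have a real factor when
$N>d+1$. Their representation is not one-to-one. In this paper, we construct one that is, and read
off from it all spectral factors, real and complex. We deduce the conjecture, with the exact
codimension $N-d-1$ of the exceptional set. We then extend it to any number of variables, where
even complex factors may not exist. For an explicit $\theta$, bounded independently of the degree,
almost every Gramian has an essentially unique, real factor if $N\ge25\theta$, and this is false
if $N\le\theta$.
\end{abstract}

\section{Introduction}
Factoring a non-negative polynomial matrix as $G(t)=X(t)^HX(t)$ is a classical problem of control
and network theory \cite{Youla,LR}. When the columns of $X$ are trajectories of moving points, the
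factor has to be real. This led Tabaghi and Dokmani\'c \cite{TD} to describe the complex polynomial
matrices whose Gramian is real. Hanselka and Sinn \cite{HS} showed that a nonsingular real Gramian
has a real square factor exactly when its determinant is a square, and reduced the classification
of factors to the Smith form; a constructive proof of their criterion is given in \cite{GW}. The
factors of rank-one matrices are classified in \cite{UFCB}, and generic eigenstructures of complex
symmetric matrix polynomials of bounded rank and odd grade are determined in \cite{DDD}. All these
results concern one variable. In several variables, a positive semidefinite polynomial matrix may
have no polynomial factor of any size \cite{Choi}.

In this paper, we first correct and complete the main theorem of \cite{TD}. It asserts a bijection
between real Gramians and the solutions of a bilinear system, but the solutions actually correspond
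to spectral factors, and one Gramian can have many. We single out a subset which is in bijection
with the Gramians, and compute all remaining factors from it (Theorem~\ref{thm:rep}). This settles
the conjecture of \cite{TD} in a sharp form (Theorem~\ref{thm:one}). Our furthest-reaching result,
Theorem~\ref{thm:many}, treats any number of variables. It determines, up to an absolute constant,
the size $N$ beyond which real factors parametrize almost all Gramians of rank $d$. We know of no
earlier result of this kind.

Several of our tools are classical. Locating zeros by positivity of Hankel and B\'ezout matrices
goes back to Hermite; see \cite{LT,ZD} for matrix versions. The link between spectral factors,
Riccati equations and invariant subspaces is standard \cite{LR}. Isotropic invariant subspaces and
zeros of even multiplicity are used for related factorizations in \cite{GW,BEGO}. In several
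variables we use the usual technique of restricting vector bundles to linear subspaces \cite{OSS}.

\subsection{Notation}
We fix integers $P\ge1$ and $N\ge d\ge1$. For $X(t)=\sum X_pt^p$, we put
$X^H(t)=\sum X_p^Ht^p$ and $\bar X(t)=\sum\bar X_pt^p$. As in \cite{TD}, $\cG$ is the set of real
symmetric $N\times N$ polynomial matrices of degree at most $2P$ which are positive semidefinite
for real $t$ and satisfy $\max_t\rank G(t)=\rank G(0)=d$. A \emph{spectral factor} of $G$ is a
complex $d\times N$ polynomial matrix $X$ with $X^HX=G$. Taking traces shows that $\deg X\le P$.
The set $\cG_R\subset\cG$ consists of the matrices with a real spectral factor, and
$\cG_C=\cG\setminus\cG_R$.

These sets are semialgebraic. We give $\cG$ the Hausdorff measure of dimension $\dim\cG$, so a
semialgebraic subset has measure zero exactly when its dimension is smaller than $\dim\cG$. The
open upper and lower half-planes are $\C_+$ and $\C_-$, and $x_+=\max(x,0)$.

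\section{Existence and non-uniqueness of spectral factorization}
Let $\cX_0$ be the set of real $d\times N$ matrices of rank $d$ in row echelon form with positive
pivots. Its dimension is $dN-\binom d2$. (In \cite{TD} the rows are instead required to be
orthogonal, which leaves their order undetermined.) We call $X$ \emph{normalized} if
$X(0)\in\cX_0$. We rely on three known facts.
\begin{itemize}
\item Fact 1: Every $G\in\cG$ has a spectral factor \cite{Youla}.
\item Fact 2: By Cholesky factorization, $G(0)=R_0^TR_0$ for exactly one $R_0\in\cX_0$. Hence each
spectral factor $X$ is normalized by exactly one constant unitary left multiplier, which is real
if $X$ is real.
\item Fact 3: If a matrix function $U$ is holomorphic and contractive on $\C_+$, then the Pick
kernel $(I-U(w)^HU(z))/(-i(z-\bar w))$ is positive semidefinite on $\C_+$ \cite{AM}.
\end{itemize}

\subsection{Differences between representing factors and representing Gramians}
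Following \cite{TD}, let $\cH$ be the set of collections $(\{W_j\}_{j=1}^{2P},\{R_p\}_{p=0}^P)$,
with $W_j\in\R^{d\times d}$ symmetric, $R_p\in\R^{d\times N}$ and $R_0\in\cX_0$, such that
\begin{equation}\label{eq:WR}
\sum_{p=0}^PW_{j-p}R_p=0
\end{equation}
for $P<j\le2P$. Each collection defines a polynomial matrix
\begin{equation}\label{eq:X}
X=R+iQ,\qquad R(t)=\sum_{p=0}^PR_pt^p,\qquad Q(t)=\sum_{p=1}^P\sum_{j=1}^pW_jR_{p-j}\,t^p .
\end{equation}
Theorem 3.2 of \cite{TD} states that passing to $X^HX$ is a bijection from $\cH$ to $\cG$. Its
proof assumes that any two spectral factors differ by a constant unitary matrix. This fails
already for $d=N=1$: the factors $1\pm it$ come from two elements of $\cH$ and have the same
Gramian. Nor does $W\ne0$ exclude a real factor, since $(1+it)^2$ and $1+t^2$ have the same Gramian.

\section{Main results}
The part of \cite[Theorem 3.2]{TD} that is unaffected by these examples is the following lemma. We
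include a short proof.

\begin{lemma}\label{lem:TD}
Formula \eqref{eq:X} is a bijection from $\cH$ to the set of all normalized spectral factors of
elements of $\cG$. The $W_j$ are the first $2P$ coefficients of the unique power series
$W(t)=\sum_{j\ge1}W_jt^j$ with $Q=WR$, and this series is symmetric.
\end{lemma}
\begin{proof}
Let $X=R+iQ$ be normalized, of degree at most $P$. Its Gramian is real, and so belongs to $\cG$,
exactly when $R^TQ=Q^TR$. Since $\rank R_0=d$, the matrix $R$ has a right inverse $R^+$ over
$\R[[t]]$. If $R^TQ=Q^TR$, then $Q=WR$ with $W=(QR^+)^T$. Multiplying by $R^+$ gives
$W=QR^+=W^T$, as well as uniqueness and $W(0)=0$. Comparing coefficients gives \eqref{eq:WR} and
\eqref{eq:X}. Conversely, an element of $\cH$ satisfies $Q\equiv(\sum_{j\le2P}W_jt^j)R$ modulo
$t^{2P+1}$. Thus $R^TQ-Q^TR$, of degree at most $2P$, vanishes, and the $W_j$ are the coefficients
of $QR^+$.
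\end{proof}

To choose one factor for each Gramian, we use the block-Hankel matrix
$\bW=[W_{a+b-1}]_{a,b=1}^P$ and define
\[
\cH_+=\big\{(\{W_j\},\{R_p\})\in\cH\ :\ \bW\succeq0,\ \ \rank R(z)=d\text{ for all }z\in\C\setminus\R\big\}.
\]
We call $(A,C,R)$ a \emph{triple of order $k$} if $A\in\R^{k\times k}$ is symmetric,
$C\in\R^{d\times k}$, $R=\sum_{p\le P}R_pt^p$ is real with $R_0\in\cX_0$, and
\begin{equation}\label{eq:triple}
\rank\begin{bmatrix}C^T&AC^T&\cdots&A^{P-1}C^T\end{bmatrix}=k,\qquad
\sum_{p=0}^PA^{P-p}C^TR_p=0 .
\end{equation}
Orthogonal $k\times k$ matrices $O$ act freely on triples by $(A,C,R)\mapsto(OAO^T,CO^T,R)$. The
next theorem is proved in Appendix~\ref{app:rep}.

\begin{theorem}\label{thm:rep}
The map $(\{W_j\},\{R_p\})\mapsto X^HX$ is a bijection from $\cH_+$ to $\cG$. Through
$W_j=CA^{j-1}C^T$, the elements of $\cH_+$ with $\rank\bW=k$ correspond bijectively to the orbits of
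triples of order $k$ for which $R$ has rank $d$ on $\C\setminus\R$.

Let $G$ be represented by such a triple, let $X$ be its factor \eqref{eq:X}, and put
\[
Z=A+iC^TC,\qquad \Xi(t)=(I-tA)^{-1}C^TR(t).
\]
\begin{enumerate}
\item[(a)] The normalized spectral factors of $G$ are, without repetition, the matrices
\[
X_M(t)=\bar X(t)+2it\,C\,\Pi_M\,\Xi(t),
\]
where $M\subset\C^k$ is a $Z$-invariant subspace and $\Pi_M$ is the orthogonal projector with kernel
$M$. In particular, there is only one if and only if $k=0$, and then it is real.
\item[(b)] The factor $X_M$ is real if and only if $M$ equals
$M^\circ=\{v:v^Tu=0\text{ for all }u\in M\}$.
\item[(c)] $G\in\cG_R$ if and only if the characteristic polynomial of $Z$ is a square.
\end{enumerate}
\end{theorem}

\begin{remark}
Once $A$ and $C$ are chosen, \eqref{eq:triple} is a linear system for $R$. The representation is
therefore still generative, and it lets us prescribe $Z$, which governs the whole set of factors.
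Part (c) is the counterpart, in these coordinates, of the criterion of Hanselka and Sinn \cite{HS}.
\end{remark}

\section{The Conjecture about Real Gram Matrices}
It is conjectured in \cite[Section 4]{TD} that $\cG_C$ has measure zero when $N>d+1$. Let $\cG_k$ be
the set of Gramians whose representative in $\cH_+$ has $\rank\bW=k$. Let $D=dN(P+1)-\binom d2$ be
the dimension of the set of normalized real matrices of degree at most $P$.

\begin{theorem}\label{thm:one}
For $0\le k\le dP$ we have $\dim\cG_k=D-k(N-d-1)$. Moreover:
\begin{enumerate}
\item[(a)] if $N>d+1$, then $\cG_C$ has codimension exactly $N-d-1$ in $\cG$, and so measure zero;
\item[(b)] if $N=d+1$, then $\cG_R$ and $\cG_C$ both have positive measure;
\item[(c)] if $N=d$, then $\cG_R$ has measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
The rank condition in \eqref{eq:triple} is open. When it holds, the second condition consists of
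$kN$ independent affine equations for $R_1,\dots,R_P$. Thus the triples of order $k$, if there are
any, form a set of dimension $\binom{k+1}2+kd+D-kN$.

Choose distinct nonzero real numbers $\alpha_{lp}$, $1\le l\le d$, $1\le p\le P$, and put
$R=[\,\diag_l\prod_p(1-\alpha_{lp}t)\ \ 0\,]$. Let $A$ be diagonal with any $k$ of the $\alpha_{lp}$
as entries, and let the column of $C$ belonging to $\alpha_{lp}$ be the $l$th unit vector. Then
\eqref{eq:triple} holds, by the Vandermonde determinant and because row $l$ of $R$ vanishes at
$1/\alpha_{lp}$. The leading $d\times d$ minor of $R$ has $dP$ simple real roots. This persists for
all nearby triples, so their $R$ has rank $d$ on $\C\setminus\R$. The triples in
Theorem~\ref{thm:rep} therefore form a set of full dimension. Subtracting the dimension $\binom k2$
of an orbit gives $\dim\cG_k$.

The discriminant of the characteristic polynomial of $Z$ is a nonzero polynomial in $(A,C)$, as one
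sees at $C=0$. Hence Theorem~\ref{thm:rep}(c) gives $\dim(\cG_k\cap\cG_R)<\dim\cG_k$ for $k\ge1$.
Since $\cG_0\subset\cG_R$, we get $\dim\cG_C=\max_{k\ge1}\dim\cG_k$. Counting real factors gives
$\dim\cG_R\le D$, so $\dim\cG_R=D$. All three claims follow.
\end{proof}

Now let $t=(t_1,\dots,t_m)$. We define $\cG$, $\cG_R$, $\cG_C$ and normalized spectral factors as
before, using total degree. Put
\[
r_j=\binom{j+m}m,\qquad D=dNr_P-\binom d2,\qquad \theta=\frac{d+1}2\cdot\frac{r_{2P}-1}{r_P-1}.
\]
As a function of $j$, $r_j-1$ is a polynomial of degree $m$ with non-negative coefficients and no
constant term. Therefore $d+1\le\theta\le2^{m-1}(d+1)$ for every $P$. Although Fact 1 now fails,
real factors still represent almost all Gramians one-to-one once $N$ is large enough. The proof is
in Appendix~\ref{app:many}.

\begin{theorem}\label{thm:many}
Let $m,P,d\ge1$ be arbitrary.
\begin{enumerate}
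\item[(a)] If $N\ge25\theta$, then $\dim\cG_C<\dim\cG=D$. Almost every $G\in\cG$ has exactly one
normalized spectral factor, and that factor is real. If $m=1$ or $d=1$, the same holds for all
$N>\theta$.
\item[(b)] If $d\le N\le\theta$, then $\cG_C$ has positive measure. If $d\le N<\theta$, then $\cG_R$
has measure zero.
\end{enumerate}
\end{theorem}

\section{Conclusion}
A positivity condition and a rank condition turn the bilinear system of \cite{TD} into a bijective
representation of real polynomial Gramians. The representation lists all spectral factors, and it
shows that $N>d+1$ is exactly the condition for real factors to be typical. In several variables
the threshold lies between $\theta$ and $25\theta$. For $m,d\ge2$ we have not decided the range
$\theta<N<25\theta$.

\appendix
\section{Key technical lemmas}
In this appendix and the next, $m=1$. For two spectral factors $Y_1,Y_2$ of the same $G$, put
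\[
[Y_1,Y_2](s,t)=\frac{Y_1^H(s)Y_1(t)-Y_2^H(s)Y_2(t)}{2i(t-s)} .
\]
This is a polynomial of degree less than $P$ in each variable. Inequalities between such kernels
refer to their Hermitian $NP\times NP$ coefficient matrices. For normalized factors,
\begin{equation}\label{eq:s0}
2it\,[Y_1,Y_2](0,t)=R_0^T(Y_1(t)-Y_2(t)).
\end{equation}

\begin{lemma}\label{lem:outer}
If $Y_2$ has rank $d$ on $\C_+$, then $[Y_1,Y_2]\succeq0$. If $Y_2$ has rank $d$ on $\C_-$, then
$[Y_1,Y_2]\preceq0$. Each $G\in\cG$ has exactly one normalized spectral factor of rank $d$ on $\C_+$.
\end{lemma}
\begin{proof}
Multiplying $Y_1^HY_1=Y_2^HY_2$ by a rational left inverse of $Y_1^H$ gives $Y_1=UY_2$, where $U$ is
rational and unitary on $\R$. Thus $U$ has no poles on $\R\cup\{\infty\}$. If $Y_2$ has rank $d$ on
$\C_+$, then $U$ has no poles there either, and is contractive by the maximum principle. Fact 3 now
applies to
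\[
[Y_1,Y_2](\bar w,z)=Y_2(w)^H\,\frac{I-U(w)^HU(z)}{-2i(z-\bar w)}\,Y_2(z)
\]
and proves the first claim. The substitution $t\mapsto-t$ proves the second.

The last claim is classical \cite{Youla}. Two such factors have $[Y_1,Y_2]=0$, so they agree by
\eqref{eq:s0}. For existence, start from any factor. If its rank drops at $z\in\C_+$, make its first
row vanish at $z$ by a unitary multiplier, and multiply that row by $(t-\bar z)/(t-z)$. This keeps
the Gramian and removes one zero in $\C_+$ from the greatest common divisor of the maximal minors.
Repeat, and then normalize.
\end{proof}

\begin{lemma}\label{lem:real}
The formula $W_j=CA^{j-1}C^T$ is a bijection from orbits of triples of order $k$ to elements of
$\cH$ with $\bW\succeq0$ and $\rank\bW=k$. For each triple, $W(t)=tC(I-tA)^{-1}C^T$, and $\Xi$ is a
polynomial whose coefficient matrix $[\Xi_0\ \cdots\ \Xi_{P-1}]$ has rank $k$.
\end{lemma}
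\begin{proof}
Given a triple, put $\Phi_b=A^{b-1}C^T$ and define $W_j=CA^{j-1}C^T$ for all $j\ge1$. Then
\eqref{eq:WR} holds for all $j>P$, so these are the coefficients of $W(t)$. Moreover,
\begin{equation}\label{eq:gram}
W_{a+b-1}=\Phi_a^T\Phi_b\quad(a,b\ge1),\qquad \rank[\Phi_1\ \cdots\ \Phi_P]=k .
\end{equation}
Hence $\bW\succeq0$ has rank $k$. Also, \eqref{eq:gram} determines the $\Phi_b$, and so $A$ and $C$,
up to one orthogonal matrix.

Conversely, take an element of $\cH$ with $\bW\succeq0$ of rank $k$. Since $WR=Q$, equation
\eqref{eq:WR} holds for all $j>P$. So $W_j=-\sum_{p\ge1}W_{j-p}R_pR_0^+$ for $j>P$, where $R_0^+$ is
a right inverse of $R_0$. In the symmetric infinite matrix $[W_{a+b-1}]$, each block column after
the $P$th is thus a combination of the preceding ones. This matrix is therefore positive
semidefinite of rank $k$, and has a factorization \eqref{eq:gram}. The identity
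$\Phi_a^T\Phi_{b+1}=\Phi_{a+1}^T\Phi_b$ shows that $A\Phi_b=\Phi_{b+1}$ consistently defines a
symmetric matrix $A$. Put $C=\Phi_1^T$. By \eqref{eq:WR}, $\Phi_a^T\sum_p\Phi_{P+1-p}R_p=0$ for all
$a$, which gives \eqref{eq:triple}.

Finally, $\Xi_j=\sum_{p\le\min(j,P)}A^{j-p}C^TR_p$ vanishes for $j\ge P$ by \eqref{eq:triple}. We have
$[\Xi_0\ \cdots\ \Xi_{P-1}]=[\Phi_1\ \cdots\ \Phi_P]\,T$, where $T=[R_{b-a}]_{a,b=1}^P$ is block upper
triangular and has full row rank.
\end{proof}

\section{Proof of Theorem \ref{thm:rep}}\label{app:rep}
Take an element of $\cH$. Its Gramian $G$ is real, so $X$ and $\bar X=(I-iW)R$ are both normalized
factors of $G$, and
\begin{equation}\label{eq:bez}
[X,\bar X](s,t)=R(s)^T\,\frac{W(t)-W(s)}{t-s}\,R(t).
\end{equation}
The coefficient matrix of this kernel is $T^T\bW T$, with $T$ as above.

We claim that the element lies in $\cH_+$ exactly when $\bar X$ has rank $d$ on $\C_+$. Either
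condition implies $\bW\succeq0$, the latter by Lemma~\ref{lem:outer} and \eqref{eq:bez}. So we may
apply Lemma~\ref{lem:real}, which gives
\begin{equation}\label{eq:diff}
\frac{W(t)-W(s)}{t-s}=C(I-sA)^{-1}(I-tA)^{-1}C^T .
\end{equation}
Taking $t=z\in\C_+$ and $s=\bar z$ shows that $(W(z)-W(z)^H)/2i\succeq0$. Hence $I-iW(z)$ is
invertible, and $\rank\bar X(z)=\rank R(z)=\rank R(\bar z)$. The claim follows. Together with
Lemmas~\ref{lem:TD}, \ref{lem:outer} and \ref{lem:real}, it establishes both bijections.

\medskip\noindent\emph{Part (a).} We have $Q=tC\Xi$, and therefore $(I-tZ)\Xi=C^T\bar X$. For a
Hermitian matrix $\Pi$, put $Y_\Pi=\bar X+2itC\Pi\Xi$. Expanding gives
\begin{equation}\label{eq:ric}
Y_\Pi^H(s)Y_\Pi(t)-\bar X^H(s)\bar X(t)=\Xi(s)^T\big(2i(t-s)\Pi+2st\,\mathcal R(\Pi)\big)\Xi(t),
\end{equation}
where $\mathcal R(\Pi)=i\Pi Z-iZ^H\Pi+2\Pi C^TC\Pi$. If $\mathcal R(\Pi)=0$, then $Y_\Pi$ is a
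normalized factor with $[Y_\Pi,\bar X]=\Xi(s)^T\Pi\,\Xi(t)$. It determines $\Pi$, because the
coefficient matrix of $\Xi$ has rank $k$.

Conversely, let $Y$ be a normalized factor. Since $\bar X$ has rank $d$ on $\C_+$ and $X$ has rank
$d$ on $\C_-$, Lemma~\ref{lem:outer}, \eqref{eq:bez} and \eqref{eq:diff} give
\[
0\preceq[Y,\bar X]=[Y,X]+[X,\bar X]\preceq\Xi(s)^T\Xi(t).
\]
Thus $[Y,\bar X]=\Xi(s)^T\Pi\,\Xi(t)$ for some Hermitian $\Pi$. From \eqref{eq:s0} and
$\Xi(0)=C^TR_0$ we get $Y=Y_\Pi$, and then \eqref{eq:ric} gives $\mathcal R(\Pi)=0$.

It remains to solve this equation. If $Zv=\lambda v$ with $v\ne0$, then
$\Imag\lambda\,\|v\|^2=\|Cv\|^2$. Here $Cv=0$ would give $Av=\lambda v$ and contradict the rank
condition in \eqref{eq:triple}. So the spectrum of $Z$ lies in $\C_+$. Put $M=\ker\Pi$ and write
$\Pi=0\oplus\Pi_2$ on $M\oplus M^\perp$. In block form, $\mathcal R(\Pi)=0$ becomes
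\[
Z_{21}=0,\qquad Z_{22}\Pi_2^{-1}-\Pi_2^{-1}Z_{22}^H=Z_{22}-Z_{22}^H .
\]
The first equation says that $M$ is invariant. Then $Z_{22}$ and $Z_{22}^H$ have disjoint spectra,
so the second has the unique solution $\Pi_2=I$.

\medskip\noindent\emph{Part (b).} The conjugate of $X_M$ is $Y_\Pi$ with
$\Pi=I-\overline{\Pi_M}=\Pi_{M^\circ}$. The subspace $M^\circ$ is invariant since $Z=Z^T$. Now use (a).

\medskip\noindent\emph{Part (c).} Let $M\subset M^\circ$ be invariant, and let $Z'$ be the operator
induced on $M^\circ/M$. It is self-adjoint for the nondegenerate form induced by $u^Tv$. Since
$\C^k/M^\circ$ is dual to $M$, the characteristic polynomials satisfy
$\chi_Z=\chi_{Z|M}^2\,\chi_{Z'}$. If $M=M^\circ$, then $\chi_Z$ is a square.

Conversely, let $\chi_Z$ be a square and take $M$ maximal. If $M\ne M^\circ$, then $Z'$ has a multiple
eigenvalue $\lambda$. Either its eigenspace has dimension at least two, or an eigenvector lies in the
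range of $Z'-\lambda$. In both cases there is an isotropic eigenvector, by which we could enlarge
$M$. Hence $M=M^\circ$. \qed

\section{Proof of Theorem \ref{thm:many}}\label{app:many}

\subsection{Real factors, and part (b)}
The normalized real matrices $X$ of degree at most $P$ form a set of dimension $D$, so
$\dim\cG_R\le D$. Suppose $N>d$. Call $X$ \emph{regular} if its restriction to the $t_1$-axis,
homogenized to degree $P$, has rank $d$ on the whole complex projective line. This is a Zariski open
condition. It holds for the matrix with $1$ on the diagonal and $t_1^P$ on the superdiagonal, so the
other $X$ form a set of dimension less than $D$.

A regular $X$ has the same property on all nearby real lines through the origin. On each of them it
represents $X^TX$ in Theorem~\ref{thm:rep}, with $k=0$. Any normalized factor of $X^TX$ thus agrees
with $X$ on an open cone, and hence everywhere. So $\dim\cG_R=D$, and part (a) will follow from
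$\dim\cG_C<D$.

For (b), let $S$ be a real symmetric $d\times d$ matrix of degree at most $2P$, close to
$\diag_{l=1}^d\big((1+\|t\|^2)^P+l\big)$. It is positive definite on $\R^m$. Its determinant has
simple roots on the complex $t_1$-axis, so it is not a square. Hence
$[I\ B]^TS\,[I\ B]\in\cG_C$ for every $B\in\R^{d\times(N-d)}$, and
\[
\dim\cG_C\ge\binom{d+1}2r_{2P}+d(N-d)=D+d(r_P-1)(\theta-N).
\]
This proves (b).

From now on $N>\theta$. By Theorem~\ref{thm:one} we may assume $m\ge2$. We will attach a vector
bundle to a general point of $\cG_C$ and show that it has $\delta\ge1$ fewer independent sections
than $\cO(P)^d$. This costs $\delta$ parameters per column. We then show that deforming the bundle
and its quadratic form recovers fewer than $25\theta\delta$ parameters.

\subsection{The tangent space}
We homogenize with coordinates $x_0,\dots,x_m$. All varieties, bundles and sections are defined over
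$\R$. On a smooth variety, a torsion-free coherent sheaf is locally free outside codimension two,
and its double dual is locally free outside codimension three. Sections of vector bundles extend
across subsets of codimension two \cite{Har,OSS}.

Let $\mathcal Z$ be the smooth locus of a component of maximal dimension of the Zariski closure of
$\cG_C$. On $\mathcal Z\times\PP^m$, the tautological matrix is a map $\cO^N\to\cO(2P)^N$ of generic
rank $d$. Its image is generated by $N$ sections, and carries a symmetric form whose Gram matrix on
these sections is the tautological matrix. Pass to the double dual of the image, and restrict its
locally free locus to the fibre over a general $G\in\mathcal Z\cap\cG_C$. The codimensions of the
exceptional sets do not drop on a general fibre. We obtain:
\begin{itemize}
\item an open set $\Omega\subset\PP^m$ whose complement has codimension at least three;
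\item a vector bundle $E$ of rank $d$ on $\Omega$, with sections $s_1,\dots,s_N$ that generate it
outside codimension two;
\item a symmetric form $q:E\otimes E\to\cO(2P)$ with $q(s_a,s_b)=G_{ab}$.
\end{itemize}
The form $q$ is positive definite at general real points. Where the $s_a$ generate $E$, the locus
on which $d+1$ general combinations of them fail to do so has codimension at least two. After a
change of basis in $\R^N$, we may thus assume that $s_1,\dots,s_{d+1}$ generate $E$ outside
codimension two, and that $s_1,\dots,s_d$ are generically a frame.

For $n\in\{d+1,N\}$, define $\cT_n$ by the exact sequence
\begin{equation}\label{eq:seq}
0\to\End E\xrightarrow{\ \iota\ }E^n\oplus(\operatorname{Sym}^2E^*)(2P)\to\cT_n\to0,
\end{equation}
where $\iota(\phi)=\big(\phi s_1,\dots,\phi s_n,\,-q(\phi\,\cdot,\cdot)-q(\cdot,\phi\,\cdot)\big)$.
The sheaf $\cT_n$ is torsion-free. Indeed, $\iota$ is injective on fibres outside codimension two.
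So if $\iota(\phi)$ is divisible by a function $f$, then $\phi/f$ is regular outside codimension two,
and hence regular. The formula
\[
(u_1,\dots,u_n,q')\mapsto\big[q(u_a,s_b)+q(s_a,u_b)+q'(s_a,s_b)\big]_{a,b=1}^n
\]
defines a map $\cT_n\to\cO(2P)^{n\times n}$. At the generic point we can make $u_1=\dots=u_d=0$
modulo the image of $\iota$. Vanishing of the matrix then forces $q'=0$, and next all $u_a=0$. Since
$\cT_n$ is torsion-free, the map is injective.

In a local frame on $\mathcal Z\times\PP^m$, the tautological matrix is $B^TSB$, where the regular
matrices $B$ and $S$ represent the sections and the form. Differentiating along $\mathcal Z$ shows
that every tangent vector at $G$ is a section of $\cT_N\subset\cO(2P)^{N\times N}$. The projection
$\cT_N\to\cT_{d+1}$ has kernel $E^{N-d-1}$. Writing $\cT=\cT_{d+1}$, we get
\begin{equation}\label{eq:tan}
\dim\cG_C\le h^0(\Omega,\cT)+(N-d-1)\,h^0(\Omega,E).
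\end{equation}

\subsection{Restriction to a general flag}
Choose real coordinates so that the subspaces $\PP^l=\{x_{l+1}=\dots=x_m=0\}$ form a general flag.
Then $\PP^2\subset\Omega$, and $s_1,\dots,s_{d+1}$ generate $E$ outside codimension two on each
$\Omega\cap\PP^l$. By the preceding arguments, on each $\Omega\cap\PP^l$ with $l\ge1$ the sequence
\eqref{eq:seq} stays exact and $\cT$ embeds in a sum of copies of $\cO(2P)$. So does $E$, through the
maps $q(\cdot,s_a)$.

For a sheaf $\cS$, let $\rho(\cS)$ be the image of the restriction
$H^0(\PP^2,\cS|_{\PP^2})\to H^0(\PP^1,\cS|_{\PP^1})$. Let $\cS$ be $E$ or $\cT$. Filter its sections
by divisibility by powers of $x_m$; this filtration is finite. The quotient with exponent $g$ embeds
in the sections of $\cS(-g)$ on $\Omega\cap\PP^{m-1}$. Repeating with $x_{m-1},\dots,x_2$ gives
\begin{equation}\label{eq:flag}
h^0(\Omega,\cS)\le\sum_{j\ge0}w_j\dim\rho(\cS(-j)),\qquad w_j=\binom{j+m-2}{m-2},
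\end{equation}
with one term for each monomial in $x_2,\dots,x_m$. The $w_j$ are nondecreasing, and counting
monomials shows that
\begin{equation}\label{eq:count}
\sum_{j\ge0}w_j(a+1-j)_+=r_a .
\end{equation}

Put $F=E(-P)$, so that $q$ is an $\cO$-valued form on $F$. By Grothendieck's splitting theorem,
$F|_{\PP^1}=\bigoplus_{a=1}^d\cO(-k_a)$. We have $k_a\le P$ because $E|_{\PP^1}$ is generated by
sections. We have $k_a\ge0$ because, by positivity, $q$ restricts on the $a$th summand to a nonzero
section of $\cO(2k_a)$. In particular $F|_{\PP^1}$ embeds in $\cO^d$. Define
\[
\pi(e)=d-\frac{\dim\rho(F(e))}{e+1}\ \ (e\ge0),\qquad
\delta=dr_P-h^0(\Omega,E),\qquad \delta'=\sum_{a=1}^d(r_P-r_{P-k_a}).
\]
Then $\pi(e)\ge0$, and \eqref{eq:flag} and \eqref{eq:count} give
\begin{equation}\label{eq:delta}
\delta\ \ge\ \sum_{e=0}^P(e+1)\,w_{P-e}\,\pi(e)\ \ge\ \delta'\ \ge\ 0 .
\end{equation}

\begin{lemma}\label{lem:gap}
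We have $\delta\ge1$.
\end{lemma}
\begin{proof}
In \eqref{eq:flag} for $E$, a monomial of degree $j$ contributes at most $d(P+1-j)_+$. If $\delta=0$,
all these bounds are attained. The monomial $x_m^P$ then gives $d$ independent sections of $E$
divisible by $x_m^P$, that is, $d$ independent sections of $F$. On sections of $F$, the form $q$
takes constant values and is positive definite. So there are orthonormal sections $f_1,\dots,f_d$,
and they form a frame. The matrix $X=[q(f_a,s_b)]$ consists of real forms of degree $P$ and satisfies
$X^TX=G$. This contradicts $G\in\cG_C$.
\end{proof}

\subsection{Which deformations extend from the line to the plane}
We need an estimate for binary forms. Its first part is a case of Macaulay's growth bound.

\begin{lemma}\label{lem:binary}
Let $J$ be a graded submodule of $\R[x_0,x_1]^n$, and put $\pi_J(e)=n-\dim J_e/(e+1)$. Then $\pi_J$
is nonincreasing. For $0\le e\le e'$, the products $fg^T$ with $f\in J_e$ and $g\in J_{e'}$ span a
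space of dimension at least $(e+e'+1)(n^2-2n\pi_J(e))$.
\end{lemma}
\begin{proof}
Let $I_a$ be the ideal of $a$th entries of those elements of $J$ whose first $a-1$ entries vanish.
Put $\pi_a(e)=1-\dim(I_a)_e/(e+1)$, so that $\pi_J=\sum_a\pi_a$. For nonzero spaces $V,V'$ of binary
forms, comparing leading monomials gives $\dim VV'\ge\dim V+\dim V'-1$. Taking for $V'$ the linear
forms shows that each $\pi_a$ is nonincreasing.

The same inequality shows that $(I_a)_e(I_b)_{e'}$ has codimension at most
$(e+e'+1)(\pi_a(e)+\pi_b(e'))$ among forms of degree $e+e'$; if one factor is zero, this bound is
trivial. Ordering the matrix entries lexicographically, we see that the span of the $fg^T$ has
dimension at least $\sum_{a,b}\dim\big((I_a)_e(I_b)_{e'}\big)$. Now sum, and use
$\pi_J(e')\le\pi_J(e)$.
\end{proof}

The spaces $\rho(F(e))$ form such a module, with $n=d$ and $\pi_J=\pi$. So do the spaces
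$\rho(\cT(-j))$, placed in degree $2P-j$. Hence $\tau_j=\dim\rho(\cT(-j))$ satisfies
\begin{equation}\label{eq:tail}
\tau_j\le\frac{(2P+1-j)_+}P\,\tau_{P+1}\qquad(j\ge P+1).
\end{equation}

\begin{lemma}\label{lem:tau}
For $j\ge0$,
\[
\tau_j\le(d+1)\sum_a(P-k_a+1-j)_++\sum_{a\le b}(k_a+k_b+1-j)_++\lambda_j,
\]
where $\lambda_0=-d^2$, $\lambda_1=0$, and $\lambda_j=2d(j-1)\,\pi(\lfloor j/2\rfloor-1)$ for $j\ge2$.
If $d=1$, we may take $\lambda_j=0$ for $j\ge2$.
\end{lemma}
\begin{proof}
Twist \eqref{eq:seq} by $\cO(-j)$ and consider the connecting map
\[
\partial:H^0(\PP^1,\cT(-j))\to H^1(\PP^1,(\End E)(-j)).
\]
The dimension of its kernel equals the first two terms of the bound, minus
$h^0(\PP^1,(\End E)(-j))$. By Riemann--Roch, $h^1-h^0=d^2(j-1)$ for $(\End E)(-j)$ on $\PP^1$. This
proves the cases $j=0,1$.

Let $j\ge2$. Every class in $\partial\rho(\cT(-j))$ is the restriction of some
$\xi\in H^1(\PP^2,(\End E)(-j))$. For any section $\eta$ of $(\End E)(j-2)$ on $\PP^2$,
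\[
\tr(\xi\eta)\in H^1(\PP^2,\cO(-2))=0 .
\]
So $\partial\rho(\cT(-j))$ annihilates $\rho((\End E)(j-2))$ under Serre duality on $\PP^1$. The bound
therefore holds with $d^2(j-1)-\dim\rho((\End E)(j-2))$ in place of $\lambda_j$. If $d=1$, then
$\End E=\cO$ and this number is zero. In general, the map $f\otimes g\mapsto q(g,\cdot)f$ from
$F\otimes F$ to $\End E$ is injective as a map of sheaves on $\PP^1$. It remains to apply
Lemma~\ref{lem:binary} with $e=\lfloor j/2\rfloor-1$ and $e'=j-2-e$.
\end{proof}

\subsection{Summation}
Put $\kappa=\sum_ak_a$. For $1\le j\le2P$ and $0\le x\le2P$, convexity gives
$(x+1-j)_+\le\frac x{2P}(2P+1-j)$. So for these $j$, the second sum in Lemma~\ref{lem:tau} is at most
$\frac{(d+1)\kappa}{2P}(2P+1-j)$. For $j=0$ it equals $(d+1)\kappa+\binom{d+1}2$.

In \eqref{eq:flag} we use Lemma~\ref{lem:tau} for $j\le P+1$, and \eqref{eq:tail} for larger $j$.
With \eqref{eq:count}, this yields
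\[
h^0(\Omega,\cT)\le(d+1)(dr_P-\delta')+\frac{(d+1)\kappa}{2P}(r_{2P}-1)-\binom d2+\Lambda,
\]
where
\[
\Lambda=2d\sum_{j=2}^{2P}\nu_j\,\pi(e_j),\qquad \nu_j=w_j\min(j-1,\,2P+1-j),\qquad
e_j=\Big\lfloor\frac{\min(j,P+1)}2\Big\rfloor-1 .
\]
If $d=1$, we may replace $\Lambda$ by $0$. Convexity of $j\mapsto r_j$ gives
$\delta'\ge\frac\kappa P(r_P-1)$, so the term containing $\kappa$ is at most $\theta\delta'$. Since
$\theta\ge d+1$ and $\delta'\le\delta$, inequality \eqref{eq:tan} becomes
\begin{equation}\label{eq:final}
\dim\cG_C\le D-(N-\theta)\delta+\Lambda .
\end{equation}
By Lemma~\ref{lem:gap}, this settles the case $d=1$.

To bound $\Lambda$, put $\mu(e)=\sum_{l=0}^e(l+1)w_{P-l}$, so that $\mu(P)=r_P$. We claim that
\begin{equation}\label{eq:partial}
\sum_{j:\,e_j\le e}\nu_j\le6\,\frac{r_{2P}}{r_P}\,\mu(e)\qquad(0\le e\le P).
\end{equation}
Let $e^*=\lfloor(P+1)/2\rfloor-1$. Suppose first that $e\ge e^*$. The left side is at most $r_{2P}$
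by \eqref{eq:count}. Since $w_{P-l}$ is nonincreasing in $l$, while $e^*+1\ge(P+1)/3$ and
$e^*+2\ge(P+2)/2$, we have
\[
\mu(e)\ge\mu(e^*)\ge\frac{(e^*+1)(e^*+2)}{(P+1)(P+2)}\,r_P\ge\frac{r_P}6 .
\]
Suppose next that $e<e^*$. Then only $j\le2e+3\le P$ occur, and the left side is at most
$(e+1)(2e+3)w_P$. Also $\mu(e)\ge\frac12(e+1)(e+2)w_{P-e}$. The ratio of the left side to $\mu(e)$ is
thus at most
\[
4\,\frac{w_P}{w_{P-e}}\le4\prod_{l=1}^{m-2}\frac{P+l}{P/2+l}
\le4\prod_{l=1}^{m-2}\frac{2P+l}{P+l}\le4\,\frac{r_{2P}}{r_P}.
\]
This proves \eqref{eq:partial}.

Since $\pi$ is non-negative and nonincreasing, summation by parts turns \eqref{eq:partial} and
\eqref{eq:delta} into
\[
\Lambda\le12d\,\frac{r_{2P}}{r_P}\sum_{e=0}^P(e+1)w_{P-e}\,\pi(e)
\le12d\,\frac{r_{2P}}{r_P}\,\delta<24\,\theta\delta .
\]
The last inequality is strict by Lemma~\ref{lem:gap}. Now \eqref{eq:final} gives
$\dim\cG_C<D-(N-25\theta)\delta$, which is at most $D$ when $N\ge25\theta$. \qed

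\end{document}
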